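\documentclass{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\proba{\mathbb{P}}
\newcommand\e{\mathrm{e}}
\newcommand\cV{\mathcal{V}}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of Ferré's subexponential Cramér theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Let $X$ be a symmetric random variable, let $\alpha\in(0,1)$, and let $\lambda$ be the
  logarithmic moment generating function of $\mathrm{sign}(X)|X|^\alpha$. Suppose that
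  $\lambda$ is steep with bounded open domain $(-\xi,\xi)$, and that
  $\lambda''/(\lambda')^2$ has a finite limit at~$\xi$. We give a short, self-contained
  proof that the empirical mean of $n$ independent copies of~$X$ satisfies a large
  deviations principle at speed~$n^\alpha$ with rate function $\xi|x|^\alpha$. This contains
  a theorem of Ferré, whose hypotheses imply ours. The lower bound comes from a Gamma limit
  for one tilted variable, and the upper bound from one application of dominated
  convergence. An example shows that convergence of $\lambda''/(\lambda')^2$ cannot be
  replaced by boundedness.
\end{abstract}

\section{Introduction}

The empirical mean of independent copies of an integrable random variable approaches its
expectation, and large deviations theory measures how unlikely it is to be found elsewhere.
When the variable has exponential moments, Cramér's theorem reads the answer off the moment
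generating function~\cite{DZ}. When its tail decays like $\e^{-\xi x^\alpha}$ with
$\alpha<1$, that function is infinite, and a deviation is produced by a single large summand.
This regime has been studied under hypotheses on the tail since the work of
Nagaev~\cite{Nagaev}. Proofs at logarithmic scale can be found in~\cite{GRR,BKLP,BMP}.

Ferré~\cite{Ferre} stated a version for symmetric variables in which the hypotheses bear only
on the logarithmic moment generating function~$\lambda$ of $\mathrm{sign}(X)|X|^\alpha$. His
lower bound tilts one variable and seeks to show that it concentrates, using a second tilt,
Taylor expansions and the second derivative of a Legendre transform. One step of that argument
is incomplete (see Remark~\ref{rem:main}). His upper bound follows~\cite{GRR} and combines an
expansion of high order, Hölder's inequality and an integration by parts. We know of no other
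written proof, but one can be assembled from the literature. When $\lambda''/(\lambda')^2$ has
a positive limit, the tail of~$X$ is given by a criterion of Benaim and
Friz~\cite[Theorem~7]{BF}, which rests on Karamata's Tauberian theorem and on the theory of
smooth variation. A zero limit is handled separately by Chebyshev's inequality, as noted
in~\cite{Ferre}. One then passes from the tail to the sum by~\cite[Section~5]{BKLP}
or~\cite{BMP}.

In this paper we prove the full theorem directly, with calculus, the convergence theorems for
integrals and the weak law of large numbers. The point of the lower bound is that the tilted
variable does not have to concentrate. The ratio $\lambda''/(\lambda')^2$ is the derivative of
$-1/\lambda'$, so its convergence makes $1/\lambda'$ asymptotically affine. This says that the
Laplace transform of the normalized tilted variable tends to that of a Gamma law, and such a
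law charges every neighborhood of its mean. For the upper bound, a difference quotient of first
order replaces all the expansions.

The ingredients have precedents. The tilt of a single variable is taken from~\cite{Ferre}.
Gamma limits are classical for exponential families~\cite{Mora,JMT,BKR}, and testing a Laplace
transform against polynomials in~$\e^{-z}$ is Karamata's method~\cite{Karamata}. The truncation
in the upper bound is that of~\cite{GRR,BKLP,BMP}, and dominated convergence is applied to a
second order remainder in~\cite{BMP}; see also~\cite{LS,Fan} for upper bounds under
subexponential moment conditions. Our contribution is the short argument obtained by combining
these ideas, together with an example showing that a bound on $\lambda''/(\lambda')^2$ is not
enough.

Section~\ref{sec:main} states the theorem and compares it with~\cite{Ferre}, and
Section~\ref{sec:examples} gives examples. The whole proof is in Section~\ref{sec:proof},
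which does not depend on the examples. Section~\ref{sec:discussion} closes with a few comments.

\section{Large deviations at subexponential speed}
\label{sec:main}

Let $X_1,X_2,\dots$ be independent copies of a real random variable~$X$, and write
\[
S_n=\frac1n\sum_{i=1}^n X_i .
\]

\begin{assumption}
  \label{as:sym}
  The variables $X$ and $-X$ have the same law.
\end{assumption}

The second hypothesis is expressed through the scaled free energy of~\cite{Ferre}.

\begin{definition}
  Given $\alpha\in(0,1)$, set
  \[
  Y=\mathrm{sign}(X)|X|^\alpha,\qquad
  \lambda(\eta)=\log\E\big[\e^{\eta Y}\big],\quad \eta\in\R .
  \]
\end{definition}

\begin{assumption}
  \label{as:lambda}
  For some $\alpha\in(0,1)$, the following conditions hold.
  \begin{itemize}
  \item[(i)] Domain: $\{\lambda<+\infty\}=(-\xi,\xi)$ with $0<\xi<+\infty$.
  \item[(ii)] Steepness: $\lambda'(\eta)\to+\infty$ as $\eta\uparrow\xi$.
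  \item[(iii)] Convergent relative variance: $\cV(\eta)=\lambda''(\eta)/\lambda'(\eta)^2$ has
    a finite limit~$v$ as $\eta\uparrow\xi$.
  \end{itemize}
\end{assumption}

By symmetry and~(i), the function $\lambda$ is even and smooth on $(-\xi,\xi)$, with
$\lambda(0)=\lambda'(0)=0$. Its second derivative is the variance of~$Y$ under an equivalent
probability. This variance is positive, because~(i) prevents $Y$ from being constant. Hence
$\lambda\geq0$, and $\lambda'$ is positive and increasing on $(0,\xi)$. In particular $\cV$ is
well defined there and $v\geq0$. Moreover,
\begin{equation}
  \label{eq:moment}
  \forall\,\eta\in(0,\xi),\qquad
  \E\big[\e^{\eta|X|^\alpha}\big]\leq 2\e^{\lambda(\eta)}<+\infty ,
\end{equation}
so $X$ has moments of all orders and $\E[X]=0$. We can now state the result, with the
terminology of Appendix~\ref{sec:appendix}.

\begin{theorem}
  \label{th:main}
  Under Assumptions~\ref{as:sym} and~\ref{as:lambda}, the sequence $(S_n)$ satisfies a large
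  deviations principle at speed~$n^\alpha$ with rate function
  \[
  I_\alpha(x)=\xi|x|^\alpha,\qquad x\in\R .
  \]
\end{theorem}

\begin{remark}
  \label{rem:main}
  \leavevmode
  \begin{itemize}
  \item Theorem~1 of~\cite{Ferre} has the same conclusion. It assumes symmetry, finite
    polynomial moments, (i) and~(ii). In place of~(iii) it assumes that, on a left
    neighborhood of~$\xi$, the function $\cV$ is bounded and non-increasing and $\lambda''$ is
    non-decreasing. A non-negative non-increasing function has a finite limit at~$\xi$, so
    these hypotheses imply ours.
  \item The lower bound in~\cite{Ferre} relies on inequality~(13) of that paper, which bounds
    $\proba(|Z-\E Z|>a)$, for $a,k>0$, by the maximum of $\E[\e^{k(Z-\E Z-a)}]$ and
    $\E[\e^{k(-Z+\E Z+a)}]$. Only the first term is then estimated, while the second exceeds
    one by Jensen's inequality. If $+a$ is changed to $-a$ to make the two terms symmetric,
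    the inequality fails for $Z$ uniform on $\{-1,1\}$, $a=1/2$ and $k=1$. The proof below
    does not use this step.
  \end{itemize}
\end{remark}

\section{Simple examples}
\label{sec:examples}

We begin with a family that includes the two subexponential examples of~\cite{Ferre}.

\begin{prop}[Powers of Gamma variables]
  \label{prop:gamma}
  Let $\alpha\in(0,1)$, and let $X$ be symmetric with $|X|^\alpha$ Gamma distributed, of shape
  $\kappa>0$ and rate $\xi>0$. Then Assumption~\ref{as:lambda} holds with $v=1/\kappa$, and
  Theorem~\ref{th:main} applies.
\end{prop}

\begin{proof}
  The function $M=\e^\lambda$ equals $\frac12(1-\eta/\xi)^{-\kappa}+\frac12(1+\eta/\xi)^{-\kappa}$
  on $(-\xi,\xi)$ and is infinite elsewhere. As $\eta\uparrow\xi$, we have
  $M'/M\sim\kappa/(\xi-\eta)$ and $M''/M\sim\kappa(\kappa+1)/(\xi-\eta)^2$. Thus
  $\lambda'\to+\infty$ and $\cV=MM''/(M')^2-1\to1/\kappa$.
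\end{proof}

The signed power $p>1$ of a two-sided exponential variable corresponds to $\kappa=\xi=1$ and
$\alpha=1/p$. The signed power $p>2$ of a standard Gaussian corresponds to $\kappa=\xi=1/2$ and
$\alpha=2/p$.

It is suggested in~\cite[Remark~1]{Ferre} that only the boundedness of~$\cV$ matters, its
monotonicity being a convenience. The next example, verified in Appendix~\ref{sec:appendix},
shows that monotonicity cannot simply be dropped.

\begin{prop}[A lacunary variable]
  \label{prop:lacunary}
  For every $\alpha\in(0,1)$ there is a symmetric variable~$X$ satisfying~(i) and~(ii) with
  $\xi=1$, such that $\cV$ is bounded and $\lambda''$ is increasing on a left neighborhood
  of~$1$, and yet
  \[
  \liminf_{n\to+\infty}\ \frac1{n^\alpha}\log\proba(S_n\geq1)<-1 .
  \]
  The conclusion of Theorem~\ref{th:main} therefore fails for the open set $(1,+\infty)$.
\end{prop}

\section{Proof of Theorem~\ref{th:main}}
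\label{sec:proof}

The function $I_\alpha$ is continuous, so only the two bounds of Definition~\ref{def:LDP} have
to be proved.

\subsection{Proof of the lower bound}

\subsubsection*{Gamma limit for the tilted variable}

By steepness, each $t>0$ equals $\lambda'(\eta_t)$ for a unique $\eta_t\in(0,\xi)$, and
$\eta_t\to\xi$ as $t\to+\infty$. Define the probability
\[
d\proba_t=\e^{\eta_tY-\lambda(\eta_t)}\,d\proba ,
\]
with expectation~$\E_t$. Let $G$ be a Gamma variable with mean~$1$ and variance~$v$, where
$G=1$ if $v=0$. In both cases $G\geq0$, the law of~$G$ charges every neighborhood of~$1$, and
$\log\E[\e^{-sG}]=-\int_0^s(1+vu)^{-1}du$ for $s>0$.

\begin{lemma}
  \label{lem:laplace}
  For every $s>0$, we have $\E_t[\e^{-sY/t}]\to\E[\e^{-sG}]$ as $t\to+\infty$.
\end{lemma}

\begin{proof}
  Take $t$ so large that $\eta_t>s/t$, and set $m_t(u)=\lambda'(\eta_t-u/t)/t\in(0,1]$ for
  $u\in[0,s]$. Then $m_t(0)=1$, and $(1/m_t)'(u)=\cV(\eta_t-u/t)$ tends to~$v$ uniformly on
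  $[0,s]$. Hence $1/m_t(u)\to1+vu$, and
  \[
  \log\E_t\big[\e^{-sY/t}\big]=\lambda(\eta_t-s/t)-\lambda(\eta_t)
  =-\int_0^s m_t(u)\,du\ \longrightarrow\ -\int_0^s\frac{du}{1+vu}. \qedhere
  \]
\end{proof}

\subsubsection*{Mass near the mean}

The next lemma is the part of the continuity theorem for Laplace transforms that we need. We
prove it directly, since $Y$ takes both signs.

\begin{lemma}
  \label{lem:mass}
  For every $\eps>0$, we have $\liminf_{t\to+\infty}\proba_t(|Y/t-1|<\eps)>0$.
\end{lemma}

\begin{proof}
  Let $d(z)=(\e^{-z}-\e^{-1})^2$, and choose $a\in(0,1)$ so small that the neighborhood
  $U=\{d<a\}$ of~$1$ lies in $(1-\eps,1+\eps)$. For integers $k\geq1$, set
  \[
  f_k=(a-d)\Big(\frac{1-d}{1-a}\Big)^{2k}.
  \]
  On~$U$, the functions $f_k$ are positive and increase to~$+\infty$ with~$k$. On
  $[0,+\infty)\setminus U$ we have $a\leq d\leq1$, so $f_k\geq-1$. Since $G\geq0$ and
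  $\proba(G\in U)>0$, monotone convergence gives a~$k$ with $\E[f_k(G)]>0$. Now
  $(1-a)^{2k}f_k\leq\ind_U$ on all of~$\R$, and $f_k(z)$ is a polynomial in~$\e^{-z}$. By
  Lemma~\ref{lem:laplace},
  \[
  \proba_t(Y/t\in U)\geq(1-a)^{2k}\,\E_t[f_k(Y/t)]\ \longrightarrow\
  (1-a)^{2k}\,\E[f_k(G)]>0. \qedhere
  \]
\end{proof}

\subsubsection*{One large summand}

Let $O$ be open and $x\in O$. We must show that
$\liminf n^{-\alpha}\log\proba(S_n\in O)\geq-\xi|x|^\alpha$. For $x=0$ this follows from the
law of large numbers, so by symmetry we may assume $x>0$. Choose $\delta>0$ with
$(x-2\delta,x+2\delta)\subset O$, and put $t=(nx)^\alpha$. When $Y>0$ we have
$X/n=x(Y/t)^{1/\alpha}$. So, for all small enough $\eps>0$ and all~$n$, the event
$A_t=\{|Y/t-1|<\eps\}$ implies $|X/n-x|<\delta$. On this event,
$d\proba/d\proba_t=\e^{\lambda(\eta_t)-\eta_tY}\geq\e^{-\xi(1+\eps)t}$, because
$\lambda\geq0$ and $0<\eta_t<\xi$. By independence,
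\[
\proba(S_n\in O)\ \geq\ \e^{-\xi(1+\eps)(nx)^\alpha}\ \proba_t(A_t)\
\proba\big(|X_2+\dots+X_n|<n\delta\big).
\]
As $n\to+\infty$, the second factor stays away from zero by Lemma~\ref{lem:mass}, and the
third tends to one by the law of large numbers. The lower limit is therefore at least
$-\xi(1+\eps)x^\alpha$, and we let $\eps\to0$.

\subsection{Proof of the upper bound}

Fix $\eta\in(0,\xi)$. For a truncation level $b>0$, set
\[
h=\eta b^{\alpha-1},\qquad
r(b)=\E\Big[\frac{\e^{hX}-1}{h}\,\ind_{\{X\leq b\}}\Big].
\]
On $\{X\leq b\}$ we have $hX\leq\eta|X|^\alpha$. By the mean value theorem, the integrand is
thus bounded in absolute value by $|X|\e^{\eta|X|^\alpha}$, which is integrable
by~\eqref{eq:moment} applied with a slightly larger~$\eta$. As $b\to+\infty$ we have $h\to0$,
so dominated convergence gives
\[
r(b)\ \longrightarrow\ \E[X]=0 .
\]
Moreover $\E[\e^{hX}\ind_{\{X\leq b\}}]\leq1+hr(b)\leq\e^{hr(b)}$. Either some $X_i$
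exceeds~$b$ or none does. A union bound in the first case and Markov's inequality in the second
give, for $x>0$,
\begin{equation}
  \label{eq:trunc}
  \proba(S_n\geq x)\leq n\proba(X>b)+\e^{-nhx}\,\E\big[\e^{hX}\ind_{\{X\leq b\}}\big]^n
  \leq n\proba(X>b)+\e^{-\eta nb^{\alpha-1}(x-r(b))}.
\end{equation}
Take $b=nx$. Since $\proba(X>b)\leq\e^{\lambda(\eta)-\eta b^\alpha}$, both terms on the right
are at most $\exp(-\eta(nx)^\alpha+o(n^\alpha))$. Letting $\eta\uparrow\xi$, we obtain
\[
\limsup_{n\to+\infty}\ \frac1{n^\alpha}\log\proba(S_n\geq x)\leq-\xi x^\alpha .
\]
Finally, let $F$ be a non-empty closed set and $x=\inf_{y\in F}|y|$, so that
$\inf_F I_\alpha=\xi x^\alpha$. If $x=0$ there is nothing to prove. Otherwise
$\proba(S_n\in F)\leq2\proba(S_n\geq x)$ by symmetry, and the upper bound follows. This proves
Theorem~\ref{th:main}.\qed

\section{Discussion}
\label{sec:discussion}

The proof shows what each hypothesis is for. The upper bound uses only symmetry and the
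moments~\eqref{eq:moment}. Steepness provides the tilt, and the convergence of~$\cV$ is used
once, in Lemma~\ref{lem:laplace}. The monotonicity of~$\lambda''$ assumed in~\cite{Ferre}
plays no role, and that of~$\cV$ serves only to produce the limit~$v$.

Under~$\proba_t$, the variable $Y/t$ has mean one and variance $\cV(\eta_t)$. When $v>0$, as
in Proposition~\ref{prop:gamma}, this variance does not vanish. A variance bound alone does not
keep the mass from avoiding a neighborhood of the mean, and this is what happens in
Proposition~\ref{prop:lacunary}. Identifying the limiting Laplace transform rules this out, and
treats the cases $v=0$ and $v>0$ at once. We do not claim that condition~(iii) is necessary
for the large deviations principle.

\appendix
\section{Technical complements}
\label{sec:appendix}

We use the usual definition of a large deviations principle~\cite{DZ}, in its form for open and
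closed sets.

\begin{definition}
  \label{def:LDP}
  Let $I:\R\to[0,+\infty]$ be lower semicontinuous. The sequence $(S_n)$ satisfies a large
  deviations principle at speed~$n^\alpha$ with rate function~$I$ if, for all open~$O$ and all
  closed~$F$,
  \[
  \liminf_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n\in O)\geq-\inf_O I,\qquad
  \limsup_{n\to+\infty}\frac1{n^\alpha}\log\proba(S_n\in F)\leq-\inf_F I .
  \]
\end{definition}

It remains to verify the lacunary example, which is not needed for Theorem~\ref{th:main}.

\begin{proof}[Proof of Proposition~\ref{prop:lacunary}]
  Let $q=\e^\ell$ with $\ell>0$ small. Define $X=\mathrm{sign}(Y)|Y|^{1/\alpha}$, where
  \[
  \proba(Y=q^k)=\proba(Y=-q^k)=c\,q^k\e^{-q^k},\qquad k=0,1,2,\dots,
  \]
  and $c$ is the normalizing constant. Then $M=\e^\lambda$ is finite exactly on $(-1,1)$. For
  $0\leq j\leq3$, set $g_j(u)=\exp((j+1)u-\e^u)$, whose integral over~$\R$ is~$j!$. The
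  negative atoms contribute a bounded amount to $M^{(j)}(1-s)$ as $s\downarrow0$, so
  \[
  \frac{\ell}{c}\,s^{j+1}M^{(j)}(1-s)=\ell\sum_{k\geq0}g_j(\log s+k\ell)+o(1).
  \]
  The Riemann sum differs from $\int_{\log s}^{+\infty}g_j$ by at most $\ell\int_\R|g_j'|$.
  For $s$ small enough, depending on~$\ell$, the left side is therefore $j!+O(\ell)$ with an
  absolute implied constant. Expressing the derivatives of $\log M$ through the ratios
  $M^{(j)}/M$, we get
  \[
  s\lambda'(1-s)=1+O(\ell),\qquad s^2\lambda''(1-s)=1+O(\ell),\qquad
  s^3\lambda'''(1-s)=2+O(\ell).
  \]
  Fix $\ell$ small enough. Then $\lambda$ is steep, and near~$1$ the function $\cV$ is bounded
  and $\lambda''$ is increasing.

  Inequality~\eqref{eq:trunc} and the limit $r(b)\to0$ rely only on symmetry and~(i). We apply
  them with $x=1$, $b=q^{k/\alpha}$ and $n=n_k=\lceil q^{(k+1/2)/\alpha}\rceil$. Since $Y$
  takes no value in $(q^k,q^{k+1})$, we have
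  $\proba(X>b)=\proba(Y\geq q^{k+1})\leq\e^{\lambda(\eta)-\eta q^{k+1}}$ for $\eta\in(0,1)$.
  As $k\to+\infty$,
  \[
  q^{k+1}\sim q^{1/2}\,n_k^\alpha,\qquad
  n_kb^{\alpha-1}\sim q^{(1-\alpha)/(2\alpha)}\,n_k^\alpha .
  \]
  Letting $k\to+\infty$ and then $\eta\uparrow1$ yields
  \[
  \limsup_{k\to+\infty}\ \frac1{n_k^\alpha}\log\proba(S_{n_k}\geq1)
  \leq-\min\big(q^{1/2},\,q^{(1-\alpha)/(2\alpha)}\big)<-1. \qedhere
  \]
\end{proof}

\end{document}
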